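# Weighted matching with restrictions on groups of up to four nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** Hochbaum and Levin showed that maximum weight matching remains polynomial when disjoint pairs of nodes carry arbitrary rewards, and that a natural reward on triples makes it NP-hard. We determine the tractable rewards for disjoint groups of at most four nodes. If the negative of every reward is a valuated Δ-matroid, not necessarily an even one, then the problem is solvable in polynomial time for arbitrary edge weights. Every other reward function, on any number of nodes, makes it strongly NP-hard. For groups of at most four elements, the algorithm extends to general factors with gaps of length at most one, and to linear matroids represented over a finite field or the rationals. The tractable class includes restrictions that are not coverable in the sense of Kazda, Kolmogorov and Rolínek. Tractability for groups of five or more nodes is not settled here.

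**Keywords** Weighted graph matching · Valuated delta-matroid · Boolean edge CSP · General factor · Weighted matroid parity · Complexity dichotomy

## 1 Introduction

Let $U$ be a finite set. The *distance* between $X,Y\subseteq U$ is $|X\triangle Y|$, and the *interval* $[X,Y]$ consists of the sets $Z$ with $X\cap Y\subseteq Z\subseteq X\cup Y$. We identify sets with their incidence vectors. A nonempty family of sets is a *Δ-matroid* [2] if, for all members $X,Y$ and all $x\in X\triangle Y$, there is $y\in X\triangle Y$, possibly equal to $x$, such that $X\triangle\{x,y\}$ is a member. Equivalently, every edge of its convex hull joins two sets at distance at most two [1]. It is *even* if the sizes of all its members have the same parity.

A function $f:2^U\to\mathbb Q\cup\{\infty\}$ is a *valuated Δ-matroid*, or *valuated* for short, if the following holds for every affine function $\ell$: whenever $X$ and $Y$ are the only minimizers of $f+\ell$ in $[X,Y]$, their distance is at most two [4,16]. Affine terms with large coefficients can confine the minimizers to an interval, so the words "in $[X,Y]$" may be dropped. Thus $f$ is valuated exactly when the minimizers of every $f+\ell$ form a Δ-matroid. In particular, the $0/\infty$ indicator of a Δ-matroid is valuated.

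Tong, Lawler and Vazirani [17] reduced weighted matroid parity for gammoids to weighted matching. Hochbaum and Levin [10] extended this to an arbitrary reward function on each pair, and Iwata and Kobayashi [11] solved weighted parity for all linear matroids. Constraints on larger groups have been studied as Boolean edge CSPs, where Feder [8] identified Δ-matroids as the critical case. Kazda, Kolmogorov and Rolínek [12] solved the feasibility problem for even Δ-matroids and for a larger class that they call efficiently coverable. They observed that some Δ-matroids are not coverable. With weights, Mömke [14] gave certificates of optimality for systems of valuated even Δ-matroids. Beyond the even case, the main weighted results concern general factors [5], in which a constraint depends only on the number of chosen edges at a node. These results are due to Dudycz and Paluch [6], Kobayashi [13], and Shao and Xu [16].

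We study the following problem, which we call MATCHING WITH GROUPS ($\mathcal{MG}$). We are given a graph $G=(V,E)$ with rational edge weights $w$, a set of nodes that must be matched, and a family $P$ of disjoint groups of nodes. Each $p\in P$ has a reward function $\pi^p:2^p\to\mathbb Q\cup\{-\infty\}$. Writing $V(M)$ for the set of nodes covered by a matching $M$, we seek a feasible matching that maximizes
$$\sum_{e\in M}w(e)+\sum_{p\in P}\pi^p(V(M)\cap p).$$
We call a reward $\pi$ *Δ-concave* if $-\pi$ is valuated. Our main result is that $\mathcal{MG}$ is solvable in polynomial time when all rewards are Δ-concave and all groups have at most four nodes. Every reward that is not Δ-concave makes the problem NP-hard, so the classification is complete for these sizes.

### 1.1 Motivation

Every reward on a pair is Δ-concave, whereas the reward for matching all three nodes of a triple is not. The results of [10] for pairs and for triples therefore lie on opposite sides of this condition.

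A new algorithmic obstacle appears with four nodes. Consider the following restriction on a group $\{1,2,3,4\}$: an even number of the nodes $1,2,3$ is matched, unless all four nodes are matched. This is a Δ-matroid, and it is not coverable in the sense of [12]. An even Δ-matroid containing $\emptyset$ and $\{1,2,3,4\}$ must contain one of the forbidden pairs $\{x,4\}$. Hence no perfect matching gadget that respects the restriction allows both of these sets.

An improvement may need this change at many groups at once. Take $m$ such groups, indexed cyclically, with edges $2_i3_i$ of weight $-1$ and $4_i1_{i+1}$ of weight $2$. If $1_i$ is matched, then all of group $i$ is matched, and hence so is $1_{i+1}$. The only matching that is better than the empty one is therefore the perfect matching. The algorithms for weighted general factors guess at most two exceptional nodes and treat the rest by ordinary matching. That approach cannot find this improvement.

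Our remedy is to allow certain local violations at a price, and to lower each price until it reaches a natural bound or some known solution that pays it becomes tight. A tight solution implies inequalities on the entire remainder of the instance. These inequalities allow us to replace a difficult group by a simpler one without changing whether an improvement exists.

#### 1.1.1 Paper outline

Section 2 gives the algorithm for groups of at most four nodes. Section 3 applies it to general factors and linear matroids. Section 4 proves the hardness result and states the classification.

## 2 Solving $\mathcal{MG}$ for groups of at most four nodes using maximum weight matchings

We work with minimization and write $123$ for $\{1,2,3\}$. *Twisting* by $T$ renames each set $S$ as $S\triangle T$. A *symmetry* is a composition of a twist and a permutation of the elements. The class of valuated functions is closed under symmetries, restriction to an interval, addition of an affine function, and sums over disjoint ground sets.

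### 2.1 Valuated functions and graphic blocks

The first lemma is the valued form of a composition theorem of Bouchet and Cunningham [3].

**Lemma 1** *Let $g$ and $h$ be valuated functions on ground sets $A$ and $B$. Minimizing $g+h$ over the elements of $A\cap B$ gives a valuated function on $A\triangle B$.*

*Proof* Take the sum on disjoint copies, and identify one pair of elements at a time. It suffices to show that $g'(S)=\min\{g(S),g(S\cup\{a,b\})\}$ is valuated whenever $g$ is. Absorb an affine function into $g$, and suppose that $X,Y$ are the only minimizers of $g'$. If both attain the minimum with the same choice on $\{a,b\}$, we fix that choice and are done. Otherwise, say that $X$ is the unique minimizer among the sets containing neither element, and that $Y\cup\{a,b\}$ is the unique minimizer among those containing both.

If $g=\infty$ on all sets containing exactly one of $a,b$, then these two sets are the only minimizers of $g$, and we are done. So assume that $g$ is finite on some set containing $a$ but not $b$. After a small linear perturbation there is a unique minimizer $Z\cup\{a\}$ among such sets. Excluding $b$ and choosing a suitable cost for $a$ makes $X$ and $Z\cup\{a\}$ the only minimizers. Hence $|X\triangle Z|\le1$. Including $a$ and choosing a cost for $b$ gives $|Z\triangle Y|\le1$ in the same way. □

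A *diagonal* is a pair of complementary sets, and its *value* is the sum of the two function values.

**Lemma 2** *A function on three elements is valuated if and only if the value of each diagonal is at least the smallest of five numbers: the values of the other three diagonals, half the sum over the even sets, and half the sum over the odd sets.*

*Proof* Consider a diagonal of finite value, normalized so that $g(\emptyset)=g(123)=0$. Its ends are the only minimizers of some $g+\ell$ exactly when there are numbers $\ell_x$ with sum zero such that $-g(x)<\ell_x<g(123\setminus x)$ for $x=1,2,3$. Such numbers exist exactly when the three intervals are nonempty and $-\sum_x g(x)<0<\sum_x g(123\setminus x)$. This says that all five numbers are positive. □

A finite nonnegative valuated function on $\{1,2,3,4\}$ has *type A* if it vanishes on $\emptyset,12,34,1234$. It has *type B* if it vanishes on every set that meets $123$ in an even number of elements.

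**Lemma 3** *After adding an affine function and applying a symmetry, every finite valuated function on four elements has type A or type B.*

*Proof* Subtract an affine function that supports the lower convex envelope at the center of the cube. The result is nonnegative, and its zeros form a Δ-matroid $\mathcal Z$ whose convex hull contains the center. If $\mathcal Z$ contains two diagonals of the same parity, we have type A. Assume that it does not.

We use the following consequence of the exchange axiom. If $S,T\in\mathcal Z$ have distance three and no neighbor of $S$ in $[S,T]$ belongs to $\mathcal Z$, then all neighbors of $T$ in $[S,T]$ do.

Suppose first that $\mathcal Z$ contains a diagonal, say $\emptyset,1234$. No two pairs in $\mathcal Z$ are disjoint, so the pairs form a triangle or a possibly empty star.

- Suppose that they are $12,13,23$. Exchange at $\emptyset$ gives $4\in\mathcal Z$. The interval $[4,1234]$ then gives $124,134,234\in\mathcal Z$, which is type B.
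- Suppose that they all contain $1$. Exchange at $1234$ gives $234\in\mathcal Z$, and the interval $[234,\emptyset]$ gives $2,3,4\in\mathcal Z$. If $14\notin\mathcal Z$, then $[4,1234]$ gives $124,134\in\mathcal Z$, and we have two odd diagonals. Thus $14\in\mathcal Z$, and likewise $12,13\in\mathcal Z$. Now $\mathcal Z$ contains all sets that meet $234$ in an odd number of elements, which is type B up to symmetry.

Suppose next that $\mathcal Z$ contains no diagonal, and twist so that $\emptyset\in\mathcal Z$. The all-ones vector is a nonnegative combination of edge directions at $\emptyset$, which are singletons and pairs of $\mathcal Z$. A basic such combination partitions the elements into singletons, pairs and triangles. Two pairs would form a diagonal, so three cases remain.

- Let $12,13,23,4\in\mathcal Z$. Then $14,24,34\notin\mathcal Z$. Exchanging $4$ into each of the three pairs gives $124,134,234\in\mathcal Z$, which is type B.
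- Let $1,2,3,4\in\mathcal Z$. Then all members have size at most two, so the center is a convex combination of pairs. Two of these pairs are disjoint, a contradiction.
- Let $12,3,4\in\mathcal Z$, with, say, $1\notin\mathcal Z$. Then $34,123,124,1234\notin\mathcal Z$. Exchanging $1$ into $3$ and into $4$, towards $12$, gives $13,14\in\mathcal Z$, so $23,24\notin\mathcal Z$. Exchanging $2$ into $3$ gives $2\in\mathcal Z$, so $134\notin\mathcal Z$. Also $234\notin\mathcal Z$, since $3$ could not be exchanged into $12$ towards it. Every member now contains at most one of $2,3,4$. This excludes the center from the convex hull. □

We will also need to verify that certain functions are valuated. Suppose that $f\ge0$ and that the midpoint of $S$ and $T$ is an average of zeros of $f$, not all of them in $\{S,T\}$. Then $S,T$ cannot be the only minimizers of any $f+\ell$. This has three consequences.

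1. A nonnegative function on three elements is valuated if it vanishes on the even sets or on two diagonals.
2. Every nonnegative function with the zeros required for type B is valuated.
3. A nonnegative function with the zeros required for type A is valuated if its restrictions to the eight facets of the cube are.

We solve a problem slightly more general than $\mathcal{MG}$. An *instance* consists of a valuated function $\varphi$ on a set $U$ of $n$ elements, called the *host*, a partition of $U$ into *blocks* $B_i$ of size at most four, and valuated functions $f_i$ on the blocks. With $Y_i=Y\cap B_i$, the goal is to minimize
$$F(Y)=\varphi(Y)+\sum_i f_i(Y_i).$$
The *outside function* of block $i$ is
$$N(S)=\min\Big\{\varphi(Y)+\sum_{j\ne i}f_j(Y_j):\ Y_i=S\Big\}.$$
It is valuated by Lemma 1, and $\min F\ge0$ if and only if $N+f_i\ge0$.

Call a block function *graphic* if it is finite on a single set, or if it is finite exactly on one parity class. In the second case, for a block of size four, we also require that the smallest of the four diagonal values in that class is attained at least twice.

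A graphic function $g$ has a matching gadget. Choose a set $T$ of finite value, taking it on a smallest diagonal in the last case. Join two elements $x,y$ by an edge of weight $g(T\triangle xy)-g(T)$ whenever this number is finite. Then $g(T\triangle S)-g(T)$ is the minimum weight of a matching that covers exactly $S$.

Adding a *link* to a host means adding two new elements that must be chosen together or not at all. We call a class of hosts *solvable* if the following hold.

1. The finite values of each host have polynomial size over a known common denominator, and a set of finite value is known.
2. The class is closed under positive scaling, adding affine functions, and adding links.
3. Instances in which all block functions are graphic can be solved in polynomial time.

For $\mathcal{MG}$, let $\varphi(S)$ be the minimum of $-w(M)$ over the matchings with $V(M)=S$. It is obtained by Lemma 1 from the degree constraints at the nodes, so it is valuated. The groups are blocks with $f_i=-\pi^p$, and the other nodes are singleton blocks. A set that omits a node that must be matched gets cost $\infty$.

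These hosts, with affine terms allowed, form a solvable class. A link is an isolated edge, and affine terms can be moved to the blocks. For graphic blocks, attach their gadgets as follows. If $x\notin T$, join the gadget's copy of $x$ to $x$. If $x\in T$, join both of them to a new node. The instance is then a minimum weight perfect matching problem.

From now on the host belongs to a fixed solvable class. We may assume that all $f_i$ are finite. Indeed, $\min_T\{f_i(T)+L|S\triangle T|\}$ is valuated by Lemma 1, and for a large $L$ of polynomial size this replacement preserves the optimal solutions of a feasible instance. By Lemma 3 we may also assume that every block of size four has type A or type B. The affine terms are found by linear programming and moved to the host. The symmetries only rename the sets within a block.

### 2.2 Few blocks are exceptional

Let $f$ be a finite block function. For sets $S,R$ at distance two, let $Q,Q'$ be the two sets strictly between them, and put
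$$\beta(S,R)=f(Q)+f(Q')-f(S).$$
The pair $(S,R)$ is *split* if $f(R)\ge\beta(S,R)$. This condition is symmetric in $S$ and $R$.

Now let $S,T$ have distance four. Call the six sets at distance two from both of them the *middle sets*. For a middle set $R$ define
$$f^-(R)=\min\{f(R),\max\{\beta(S,R),\beta(T,R)\}\},$$
and let $f^-=f$ elsewhere. The pair $(S,T)$ is *split* if both of the following hold.

(a) For every middle set $R$, one of $(S,R)$ and $(R,T)$ is split.

(b) There are two elements $x,y$ and an affine function $\ell$ such that $\ell=f$ at $S$ and $T$, and $\ell\ge f^-$ on the eight sets $S\triangle A$ with $|A\cap\{x,y\}|\ne1$.

Define $\kappa(S,T)$ to be $1$ if the distance is odd, $2$ if the pair is split, and $0$ otherwise. The definitions give
$$\kappa(S,T)\le\kappa(S,R)+\kappa(R,T)\qquad\text{for all }R\in[S,T].\tag{1}$$

The next lemma is in the spirit of the proximity results of [6,13,16]. The device of splitting at an intermediate optimum is taken from Lemma 2 of Shao and Xu [16].

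**Lemma 4** *If $F(X)=0$ and $\min F<0$, then there is $Y$ with $F(Y)<0$ and $\sum_i\kappa(X_i,Y_i)\le2$.*

*Proof* Take the smallest $\lambda>0$ for which $X$ minimizes $F(Y)+\lambda|X\triangle Y|$. Let $Y\ne X$ be a minimizer closest to $X$. Then $F(Y)<0$, and $X,Y$ are the only minimizers in $[X,Y]$. After restricting and twisting, it suffices to prove the following claim for arbitrary valuated hosts:

*If $\emptyset$ and $U$ are the only minimizers of $F$, then $\sum_i\kappa(\emptyset,B_i)\le2$.*

Choose a counterexample with $|U|$ minimum and, subject to this, with as many nonempty blocks as possible. Normalize the minimum to zero. After a small linear perturbation that vanishes at $\emptyset$ and $U$, no other two sets have the same finite value.

If all blocks with $\kappa>0$ are singletons, we eliminate the other blocks by Lemma 1. The resulting valuated function has exactly two minimizers, at distance $\sum_i\kappa(\emptyset,B_i)>2$, which is impossible. So some block $B$ has $|B|\ge2$ and $k=\kappa(\emptyset,B)>0$. Let $f$ be its function and $N$ its outside function. Then $N+f$ is zero at $\emptyset$ and $B$, and positive elsewhere. We first exclude two situations.

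*Situation I.* The block $B$ can be partitioned into at least $k$ singletons and at most one pair, and there is an affine $\ell$ such that $N+\ell$ is zero at $\emptyset,B$ and positive on all other sets that do not separate the pair.

Replace $f$ by $\ell$ plus a large penalty for separating the pair. This gives a counterexample with more blocks.

*Situation II.* We have $|B|\ge3$, and there is a set $R\ne\emptyset,B$ such that $(\emptyset,R)$ and $(R,B)$ are both *steps*. Here a step is a pair $(S,T)$ with finite $N$-values that either has distance one, or has distance two and satisfies $N(S)+N(T)<N(Q)+N(Q')$ for the sets $Q,Q'$ between them.

Let $Z$ be the unique solution attaining $N(R)$. The ends of a step can be made the only minimizers of $N$ plus an affine function on their interval. Restrict the instance to $[\emptyset,Z]$, and replace $B$ by singletons carrying such an affine function. Minimality gives
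$$|R|+\sum_{B_i\ne B}\kappa(\emptyset,Z_i)\le2.$$
The interval $[Z,U]$ gives the analogous inequality with $|B\setminus R|$. By (1), their sum implies $|B|+\sum_{B_i\ne B}\kappa(\emptyset,B_i)\le4$. Since $|B|=k+2$, the instance is not a counterexample.

We now show that one of these situations must occur.

If $|B|=2$, the pair $(\emptyset,B)$ is split. Hence $N(1)+N(2)>N(\emptyset)+N(12)$, which gives Situation I.

If $|B|=3$, move an affine function between $f$ and $N$ so that both vanish at $\emptyset$ and $B$. If $N(x)+N(B\setminus x)>0$ for some $x$, we have Situation I. Otherwise $N$ is finite and $f(x)+f(B\setminus x)>0$ for all $x$. By Lemma 2, the sum of $f$ over the singletons or over the pairs is nonpositive. Thus one of $s_1=\sum_xN(x)$ and $s_2=\sum_xN(B\setminus x)$ is positive. If Situation II fails, then $N(x)\ge N(xy)+N(xz)$ and $N(xy)\ge N(x)+N(y)$ for all distinct $x,y,z$. Summing gives $s_1\ge2s_2$ and $s_2\ge2s_1$. Hence $s_1,s_2\le0$, a contradiction.

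If $|B|=4$ and Situation II fails, consider a middle set $R$ with $N(R)$ finite. For some $S\in\{\emptyset,B\}$ we have
$$N(R)\ge N(Q)+N(Q')-N(S)>-\beta(S,R).$$
Thus $N+f^-$ is positive except at $\emptyset$ and $B$, and condition (b) gives Situation I. □

### 2.3 Making prices tight

A *relaxation* of an instance has at most $n$ prices $y_k\in[l_k,h_k]$, each belonging to one block. An *option* for block $i$ allows a specified set $S\subseteq B_i$ to be charged $c+y_k$ in place of $f_i(S)$. Here $y_k$ is a price of that block, and $c$ is zero or a value of $f_i$. Let $F^y$ be the objective when each block is charged as cheaply as possible. We require that $F^h=F$.

A *marked solution* is a set $Y$ together with a choice of options in at most two blocks. Its cost is computed with these options, and with the original functions in all other blocks. The vector $y$ is *supported* if, for each $k$, either $y_k=l_k$ or we are given a marked solution of cost zero that pays $y_k$.

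**Lemma 5** *Consider a class of instances that is closed under positive scaling and under adding affine functions to the host. Suppose that from the blocks and a solution $X$ we can construct, in polynomial time, a relaxation with the following properties whenever $F^y(X)=F(X)=0$.*

1. *If $\min F^y<0$, then some marked solution has negative cost.*
2. *If $y$ is supported, we can decide in polynomial time whether $\min F^y\ge0$.*

*Then the instances in the class can be solved in polynomial time.*

*Proof* We first show how to improve a given solution $X$ or prove it optimal. Scale the data to integers and normalize $F(X)=0$. Number the elements $1,\dots,n$, and add $\sum_{j\in X\triangle Y}2^{-j}$ to $F(Y)$. This does not change which solutions have negative cost.

For $\lambda\ge0$, add also the term $\lambda|X\triangle Y|$. A marked solution $Z$ with underlying set $Y$ then costs
$$C(Z)+\lambda|X\triangle Y|+\sum_{k\in K(Z)}y_k,\tag{2}$$
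where $K(Z)$ is its set of at most two price indices. The number $C(Z)$ is a multiple of $2^{-n}$, and its fractional part determines $Y$. Call $(K(Z),|X\triangle Y|)$ the *kind* of $Z$. There are $O(n^3)$ kinds.

We maintain a list of marked solutions, each of which has nonnegative cost at $\lambda=0$, $y=h$. Initially the list contains all markings of $X$. For $\lambda\ge0$, define $y(\lambda)$ as follows. Start from $h$, and lower $y_1,y_2,\dots$ in turn as far as possible, subject to the lower bounds and to all listed costs remaining nonnegative. The resulting vector is supported, and $X$ has relaxed cost zero.

Each constraint on $y_k$ involves at most one earlier price. By induction, $y_k(\lambda)$ is Lipschitz with constant $kn$. Hence (2), evaluated at $y(\lambda)$, is Lipschitz with constant $3n^2$.

Say that $\lambda$ *passes* if the relaxed minimum at $\lambda$ and $y(\lambda)$ is nonnegative. We can test this by property 2. If $0$ passes, then $X$ is optimal. Otherwise, since a large $\lambda$ of polynomial size passes, bisection finds $\lambda_1>\lambda_2\ge0$ such that $\lambda_1$ passes, $\lambda_2$ does not, and $\lambda_1-\lambda_2\le2^{-n}/(3n^2)$. Bisection does not require monotonicity for this.

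By property 1, some marked solution is negative at $\lambda_2$. Every such $Z$ has cost in $[0,2^{-n})$ at $\lambda_1$, where all marked solutions have nonnegative cost. It follows that $C(Z)$ is the minimum of $C$ over its kind. It also follows that $C(Z)$ can be computed from its kind, as the least multiple of $2^{-n}$ that makes (2) nonnegative at $\lambda_1$. We can therefore find such a $Z$ by trying every kind, decoding $Y$, and trying all markings. Evaluating the host is a special case of solving an instance with graphic blocks.

If $Z$ is negative at $\lambda=0$, $y=h$, then $F(Y)<0$ and we return $Y$. Otherwise we add $Z$ to the list and repeat. No solution of that kind will be negative again, because $Z$ is a cheapest one. Thus there are $O(n^3)$ rounds.

Finally, we turn improvement into optimization by the standard geometric scaling argument (see [15]). Multiply the original integer data by $n+1$. Let $\mu$ decrease through the powers of two, from a bound on the initial optimality gap down to $1$. For each $\mu$, move from $X$ to a set $Y$ with $F(Y)+\mu|X\triangle Y|<F(X)$ for as long as one exists. At the end of a phase the gap is at most $n\mu$, so the next phase makes at most $2n$ moves. The final gap is at most $n$, and hence it is zero. □

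### 2.4 Blocks of type A

Let $f$ have type A, and write $f_S=f(S)$. Its restriction to the even sets is graphic. So is its restriction to the odd sets, unless the smallest odd diagonal is unique. In that case we may assume by symmetry that
$$f_3+f_{124}<\min\{f_4+f_{123},\ f_1+f_{234},\ f_2+f_{134}\}.\tag{3}$$
Three symmetries preserve type A and (3):

- $\sigma_1$ interchanges the elements $1$ and $2$.
- $\sigma_2$ interchanges the elements $3$ and $4$ and then twists by $34$. It interchanges the sets $1\leftrightarrow134$ and $2\leftrightarrow234$.
- $\sigma_3$ interchanges both $1,2$ and $3,4$ and then twists by $12$. It interchanges the sets $3\leftrightarrow124$, $4\leftrightarrow123$, $13\leftrightarrow14$ and $23\leftrightarrow24$.

Apart from permuting the four prescribed zeros, $\sigma_2$ and $\sigma_3$ fix all other sets.

The following table lists the diagonal values on the eight facets. The threshold is half the sum over the even sets of the facet.

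| Row | Facet | Diagonal values | Threshold |
|---|---|---|---|
| 1 | $4\notin S$ | $f_3,\ f_{123},\ f_1+f_{23},\ f_2+f_{13}$ | $(f_{13}+f_{23})/2$ |
| 2 | $3\in S$ | $f_3,\ f_{123},\ f_{134}+f_{23},\ f_{234}+f_{13}$ | $(f_{13}+f_{23})/2$ |
| 3 | $3\notin S$ | $f_4,\ f_{124},\ f_1+f_{24},\ f_2+f_{14}$ | $(f_{14}+f_{24})/2$ |
| 4 | $4\in S$ | $f_4,\ f_{124},\ f_{134}+f_{24},\ f_{234}+f_{14}$ | $(f_{14}+f_{24})/2$ |
| 5 | $2\notin S$ | $f_1,\ f_{134},\ f_3+f_{14},\ f_4+f_{13}$ | $(f_{13}+f_{14})/2$ |
| 6 | $1\in S$ | $f_1,\ f_{134},\ f_{123}+f_{14},\ f_{124}+f_{13}$ | $(f_{13}+f_{14})/2$ |
| 7 | $1\notin S$ | $f_2,\ f_{234},\ f_3+f_{24},\ f_4+f_{23}$ | $(f_{23}+f_{24})/2$ |
| 8 | $2\in S$ | $f_2,\ f_{234},\ f_{123}+f_{24},\ f_{124}+f_{23}$ | $(f_{23}+f_{24})/2$ |

Half the sum over the odd sets is at least the average of the first two entries, so it always exceeds a unique smallest entry. By Lemma 2, a nonnegative function with these zeros is therefore valuated exactly when the following *row rule* holds: in each row, the smallest entry is attained twice or is at least the threshold.

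**Lemma 6** *Let $f$ have type A and satisfy (3). If condition (a) holds for $(3,124)$, then this pair is split. Otherwise, up to the above symmetries,*
$$f_1=f_{134},\quad f_3=f_1+f_{23}<f_{123},\quad f_{24}\le2f_{124}+f_{23},\quad f_{13}>f_1+f_3,\quad f_{14}>f_1+f_{124}.\tag{4}$$

*Proof* The pairs $(3,4)$ and $(123,124)$ are always split. For $R\in\{1,134\}$, condition (a) says that $f_{13}\le f_R+f_3$ or $f_{14}\le f_R+f_{124}$. For $R\in\{2,234\}$ it says the same with $f_{23},f_{24}$ in place of $f_{13},f_{14}$. Let $\theta$ and $\theta'$ be the thresholds of rows 1 and 3.

Suppose first that $f_3<\min\{f_{123},\theta\}$. Using $\sigma_1$, assume that $f_{13}\ge\theta$. Rows 1 and 2 then force
$$f_3=f_1+f_{23}=f_{134}+f_{23},$$
and consequently $f_{13}>2f_3-f_{23}=f_1+f_3$. By (3), both $f_2$ and $f_{234}$ exceed $f_{124}+f_{23}$. If $f_{124}+f_{23}$ were below the threshold of row 8, then $f_{24}$ would be above that threshold, and the row rule would fail. This proves all of (4) except its last inequality.

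Condition (a) holds at $2$ and $234$, since $f_{23}\le f_3$. So it fails exactly when the last inequality of (4) holds. Suppose that $f_{14}\le f_1+f_{124}$. We verify (b) with $\{x,y\}=\{1,3\}$. Let $\ell(3)=f_3$. Let adding the element $2$ change $\ell$ by $-f_1$, let adding $4$ change it by $f_{124}$, and let replacing $3$ by $1$ change it by $-f_{23}$. Then $\ell=f$ at $3,23,1,12,124$. At the remaining three sets,
$$\ell(34)\ge0,\qquad \ell(14)=f_1+f_{124}\ge f_{14},$$
$$\ell(234)=f_{23}+f_{124}\ge\max\{-f_1,\ f_{24}-f_{124}\}\ge f^-(234).$$

The case $f_{124}<\min\{f_4,\theta'\}$ is the same under $\sigma_3$. It remains to treat the case
$$f_3\ge\min\{f_{123},\theta\},\qquad f_{124}\ge\min\{f_4,\theta'\}.$$
These inequalities give $f^-(123)\le f_3$ and $f^-(4)\le f_{124}$. Thus (b) holds with $\{x,y\}=\{1,2\}$ and the affine function that ignores the elements $1,2$ and has $\ell(3)=f_3$, $\ell(4)=f_{124}$ and $\ell(\emptyset)=\ell(34)=(f_3+f_{124})/2$.

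If (a) failed in this case, then by $\sigma_1,\sigma_2$ we could assume that it fails at $R=1$. By (3) and $\sigma_3$ we could also assume that $f_3<f_{123}$, so that $f_3\ge\theta$. Then
$$f_1+f_{23}<2\theta-f_3\le\theta\le f_3<f_{13}.$$
Thus $f_1+f_{23}$ would violate the row rule in row 1. □

**Lemma 7** *Let $f$ have type A and satisfy (3) and (4). Obtain $f'$ by lowering $f_{13}$ to a value $c\ge f_1+f_3$ and $f_{14}$ to a value $d\ge f_1+f_{124}$. Obtain $f''$ from $f'$ by lowering $f_{234}$ to $f_{124}+f_{23}$.*

1. *Both $f'$ and $f''$ are valuated, and the restriction of $f''$ to the odd sets is graphic.*
2. *If $c$ or $d$ equals its lower bound, then $(3,124)$ is split for $f'$.*
3. *If $N$ is valuated and $N+f'\ge0$, with equality at $13$ and $14$, then $N+f''\ge0$.*

*Proof* 1. We check the row rule for both functions. In rows 1 and 2, the first and third entries remain equal and smallest. In rows 5 and 6, the first two entries do.

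In rows 3 and 4 for $f$, the average of the second and third entries is below the threshold, by (4), and the fourth entry exceeds $f_{124}$. So the minimum is attained twice among the first three entries. After the changes, the fourth entry is still at least $f_{124}$.

In rows 7 and 8 only $f_{234}$ changes. Its new value is at least the threshold, by (4), so no violation arises. Finally, $f_1+f''_{234}=f_3+f_{124}$, so the smallest odd diagonal of $f''$ is attained twice.

2. Condition (a) holds at $1$ and $134$ by assumption, and at $2$ and $234$ because $f_{23}\le f_3$. Apply Lemma 6 to $f'$.

3. We use $N\ge-f'$, $N(13)=-c$ and $N(14)=-d$. Lemma 2, applied to $N$ on the facet $1\in S$, gives
$$N(123)-d\ge\min\Big\{-f_{124}-c,\ -f_1,\ -\tfrac{c+d}{2},\ \tfrac{N(123)-2f_1-f_{124}}{2}\Big\}.$$
Since $d\ge f_1+f_{124}$, each alternative implies $N(123)\ge-c$. On the facet $3\in S$, Lemma 2 now gives
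$$N(234)-c\ge\min\Big\{-f_3,\ -c,\ -\tfrac{c+f_{23}}{2},\ \tfrac{N(234)-f_1-f_3-c}{2}\Big\}.$$
Since $c\ge f_1+f_3\ge f_{23}$, each alternative implies $N(234)\ge0$. □

**Proposition 8** *For a solvable class of hosts, the instances in which every block has size at most three or has type A can be solved in polynomial time.*

*Proof* We apply Lemma 5. Given $X$, consider the blocks of type A for which $X_i$ is odd and (3), (4) hold up to symmetry. Give each of them two options: the set $13$ at a price $c\in[f_1+f_3,f_{13}]$, and the set $14$ at a price $d\in[f_1+f_{124},f_{14}]$.

The relaxed functions are valuated, and all options are at odd distance from $X_i$. Lemma 4, applied to $F^y$, therefore gives property 1.

For property 2, let $y$ be supported. In each block where both prices exceed their lower bounds, replace $f'$ by $f''$, one block at a time. If the minimum is nonnegative before a replacement, then the supporting solutions give the equalities required in Lemma 7(3), since costs have only decreased. So the minimum remains nonnegative. Hence the resulting objective $F''$ has a nonnegative minimum if and only if $F^y$ does. If $F''(X)<0$, we are done. Assume that $F''(X)=0$.

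Restrict every block function of $F''$ to the parity class of $X_i$. If the restriction is not graphic, then its unique smallest diagonal is split, by Lemma 6 or Lemma 7(2). This diagonal has an end $T$ such that $(X_i,T)$ is split. Indeed, if $X_i$ is an end, we take the other end, and otherwise we use (a). Raise the cost of $T$ until the smallest diagonal is attained twice.

We now have a graphic function for each block. It is at least the block's function in $F''$, with equality on every $S$ such that $\kappa(X_i,S)=0$. For every choice of at most two blocks and of their sets, fix those sets at their costs in $F''$, and use the graphic functions in all other blocks. These are $O(n^2)$ instances with graphic blocks. By Lemma 4, one of them has a negative optimum if and only if $\min F''<0$. □

### 2.5 Blocks of type B

For a block of type B, write a set as $(S,b)$, where $S\subseteq123$ and $b\in\{0,1\}$ indicates the element $4$. Thus $f(S,b)=0$ for even $S$. Write $N_b(S)=N(S,b)$. The next lemma shows that one favorable comparison between the levels $b=0$ and $b=1$ controls all the others.

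**Lemma 9** *Let $N$ be valuated, with $N_b(S)\ge0$ for all even $S$ and both values of $b$. Let $q\ge0$, and suppose that some odd set $A$ satisfies $N_0(A)\le-q$ and $N_1(A)\ge N_0(A)+q$. Then every odd set $T$ satisfies*
$$N_1(T)\ge\min\{0,\ N_0(T)+q\}.$$

*Proof* We may assume that $T\ne A$ and that $N_1(T)$ is finite. The sets $(A,0)$ and $(T,1)$ have distance three. Apply Lemma 2 to their interval, bounding each value with an even first component by zero. This gives
$$N_0(A)+N_1(T)\ge\min\Big\{N_1(A)+N_0(T),\ 0,\ \tfrac{N_0(A)+N_0(T)}2,\ \tfrac{N_1(A)+N_1(T)}2\Big\}.$$
The four alternatives imply, respectively, that $N_1(T)$ is at least $N_0(T)+q$, $q$, $(N_0(T)+q)/2$, and $2q$. □

**Proposition 10** *For a solvable class of hosts, all instances with valuated blocks of size at most four can be solved in polynomial time.*

*Proof* We apply Lemma 5 again. Give each block of type B two prices $\rho,q\in[0,\max f]$. For odd $S$, the set $(S,b)$ may be charged $\rho$ or $f(S,1-b)+q$. The relaxed function is zero for even $S$, and for odd $S$ it is
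$$f'(S,b)=\min\{f(S,b),\ f(S,1-b)+q,\ \rho\}.$$
In particular,
$$f'\le\rho,\qquad |f'(S,0)-f'(S,1)|\le q.\tag{5}$$

*Property 1.* Add two switch elements to each such block. The first costs $\rho$ and flips the element $1$ before $f$ is evaluated. The second costs $q$ and flips the element $4$. Minimizing over the switches gives $f'$. A switch is attached through a parity constraint on three elements, which is a Δ-matroid. By Lemma 1, the optimal cost $H(R)$ with a prescribed set $R$ of switches is therefore valuated.

We have $H(\emptyset)\le F(X)=0$. Suppose that $\min H<0$. If $H(\emptyset)=0$, then the first paragraph of the proof of Lemma 4, together with the definition of a valuated function, gives $R$ with $|R|\le2$ and $H(R)<0$. Otherwise $R=\emptyset$ has these properties. A solution attaining $H(R)$ uses switches in at most two blocks, and so gives a negative marked solution.

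*Property 2: the test.* Let the prices be supported. If $\rho=0$ or $q=0$ in a block, then $f'$ does not depend on $b$, and we divide the block into blocks of sizes three and one. Call the remaining blocks of type B *active*.

In an active block, consider the supporting solution for $q$. Twisting by $4$ if necessary, we may assume that it uses a set $(D,0)$, with $D$ odd, at the charge $f(D,1)+q$. If $\rho<q$, this solution has negative relaxed cost and the test is finished. So assume that $z=\rho-q\ge0$ in every active block.

Define $\hat f$ to be zero for even $S$, and for odd $S$ put
$$\hat f(S,0)=f'(S,0),\qquad \hat f(S,1)=\min\{f'(S,0),z\}.$$
This function is realized by two blocks of size three joined by a link $1',1''$. The first block is $\{1',2,3\}$, with the function $f'(\cdot,0)$. The second is $\{1,1'',4\}$. Its cost is zero if $1$ and $1''$ agree. If they differ, its cost is $\rho$ for $b=0$ and $z$ for $b=1$. Both functions are valuated, since the first vanishes on the even sets and the second on two diagonals. Hence Proposition 8 solves the instance $\hat F$ that has $\hat f$ in every active block. It also evaluates the outside functions of these blocks, because a block can be fixed by replacing it with singletons that have large costs.

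Call an instance *certified* if its minimum is nonnegative and the outside function of every active block satisfies
$$N_0(A)\le-\rho\quad\text{for some odd }A.\tag{6}$$
We can decide in polynomial time whether $\hat F$ is certified. It remains to prove that $\min F^y\ge0$ if and only if $\hat F$ is certified.

*Property 2: two local implications.* Let $N$ be valuated.

(i) *If $N+f'\ge0$ and $N_0(D)\le-f(D,1)-q$, then $N+\hat f\ge0$.*

Indeed, $N_1(D)\ge-f(D,1)\ge N_0(D)+q$, so Lemma 9 applies with $A=D$. For odd $T$ it gives $N_1(T)\ge\min\{0,q-f'(T,0)\}$. This is at least $-f'(T,0)$, and by (5) it is at least $-z$.

(ii) *If $N+\hat f\ge0$ and (6) holds, then $N+f'\ge0$.*

Indeed, $N_1(A)\ge-z\ge N_0(A)+q$ and $N_0(A)\le-q$, so Lemma 9 applies. For odd $T$ it gives $N_1(T)\ge\min\{0,q-f'(T,0)\}$, which is at least $-f'(T,1)$ by (5).

*Property 2: correctness.* Put $g=\min\{f',\hat f\}$. We will change one block at a time. Every function used in an active block is nonnegative and has the zeros of type B, so all outside functions remain valuated.

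Suppose that $\hat F$ is certified. Lower $\hat f$ to $g$ in one active block after another. Condition (6) persists because costs only decrease, and the minimum remains nonnegative by (ii). Since $g\le f'$, it follows that $\min F^y\ge0$.

Conversely, suppose that $\min F^y\ge0$. Lower $f'$ to $g$ in one active block after another. The supporting solutions for the prices $q$ provide the hypothesis of (i), so the minimum remains nonnegative. In the resulting instance, the supporting solution for $\rho$ gives $N_b(A)\le-\rho$ for some odd $A$ and some $b$. Since $N_1(A)\ge-z>-\rho$, we have $b=0$. Thus this instance is certified.

Now raise $g$ to $\hat f$ in an active block $j$ of a certified instance. The minimum remains nonnegative, and the outside function of block $j$ is unchanged. We show that (6) persists for every other active block $k$.

Fix $0<\varepsilon\le\rho_k$. In block $k$, temporarily cap the cost of every set $(S,0)$ with $S$ odd at $\rho_k-\varepsilon$. Before block $j$ is raised, the capped instance has a negative solution, by (6) for block $k$. Block $j$ still satisfies (6). By the contrapositive of (ii), the capped instance also has a negative solution after block $j$ is raised. This solution must use a capped set, since the minimum without the cap is nonnegative. Thus the new outside function of block $k$ satisfies $N_0(A)<-\rho_k+\varepsilon$ for some odd $A$. Letting $\varepsilon\to0$ proves (6).

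After all active blocks have been raised, we conclude that $\hat F$ is certified. □

Applying Proposition 10 to the hosts that arise from $\mathcal{MG}$ gives the main result.

**Theorem 11** *If every group has at most four nodes and every reward is Δ-concave, then $\mathcal{MG}$ can be solved in polynomial time, using polynomially many maximum weight matching computations.*

## 3 Applying the algorithm to general factors and linear matroids

Proposition 10 uses only the solvability of the class of hosts. We give two further solvable classes.

In the first, the nodes of the groups still have degree at most one. Every other node $v$ has a list $L_v$ of allowed degrees, in which consecutive entries differ by at most two.

**Proposition 12** *Given such degree lists, rational edge weights, and Δ-concave rewards on disjoint groups of at most four nodes, a feasible subgraph maximizing the sum of its weight and the rewards can be found in polynomial time, if one exists.*

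*Proof* Let $\varphi(S)$ be the negative of the maximum weight of a subgraph that respects the lists and covers exactly the set $S$ among the group nodes. The edge sets at $v$ whose size lies in $L_v$ form a Δ-matroid. So $\varphi$ is valuated by Lemma 1. Attaching the gadgets of graphic blocks as in Section 2.1 gives a weighted general factor problem with gaps of length at most one. That problem is solvable in polynomial time [6,13,16]. The same algorithms find a set of finite value. □

The second class returns to weighted matroid parity, the starting point of [10].

**Proposition 13** *Let a linear matroid be given by a matrix over a finite field or the rationals. Suppose that its elements are partitioned into groups of at most four, each with a Δ-concave reward on its subsets. Then a base of maximum total reward, and an independent set of maximum total reward, can be found in polynomial time.*

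*Proof* Let the host be the indicator of the bases, together with any links and affine terms. For graphic blocks, represent each matroid element $e$ by a node $x_e$, and attach the gadgets as in Section 2.1. Give every node of the resulting graph its own unit vector, in new coordinates. Represent each edge by the pair of unit vectors of its ends. Represent $e$ by the pair consisting of its column and the unit vector of $x_e$.

A collection of these pairs forms a base of the whole space exactly when it chooses a base of the matroid and covers every node once. A minimum weight such collection is found by the algorithm of Iwata and Kobayashi [11]. Hence this class of hosts is solvable, and Proposition 10 gives the statement for bases.

For independent sets, add a link $e',e''$ for every element $e$. Make $\{e,e'\}$ a block that forbids choosing $e'$ without $e$, and place the rewards on the elements $e''$. □

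## 4 NP-hard cases of $\mathcal{MG}$

We now show that Δ-concavity cannot be weakened, whatever the size of the groups. The reduction follows the one for triples in [10]. Isolating two feasible sets that are far apart is the idea behind Feder's hardness result [8].

**Theorem 14** *Let $\pi$ be a fixed reward function that is not Δ-concave. Then $\mathcal{MG}$ is NP-hard in the strong sense, even if all groups have reward $\pi$ and $G$ is a forest.*

*Proof* There are rational numbers $\ell_x$ and sets $X,Y$ at distance at least three that are the only maximizers of $\pi(S)+\sum_{x\in S}\ell_x$. Let $\alpha$ be the maximum, and fix three elements of $X\triangle Y$.

We reduce from Exact 3-Cover [9]. Let the given triples be $C_1,\dots,C_m$. We may assume that each element lies in some triple. Create a node for each element, which must be matched. For each $C_j$, create a group with reward $\pi$, and associate its three fixed nodes with the three elements of $C_j$.

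Suppose that the group node $x$ is associated with the element $e$. If $x\in Y\setminus X$, join $x$ to $e$. If $x\in X\setminus Y$, join both $x$ and $e$ to a new node that must be matched. Join each remaining group node to a new leaf that need not be matched. The unique edge at a group node $x$ has weight $\ell_x$, and all other edges have weight zero. This graph is a forest.

If a feasible matching covers the set $S_j$ in group $j$, its value is
$$\sum_j\Big(\pi(S_j)+\sum_{x\in S_j}\ell_x\Big)\le m\alpha.$$
Equality holds exactly when every $S_j$ is $X$ or $Y$. In state $Y$, the gadget of group $j$ covers all three elements of $C_j$. In state $X$ it covers none of them. So the value $m\alpha$ is attainable if and only if there is an exact cover. All weights come from a fixed finite set, which gives strong NP-hardness. □

**Corollary 15** *Let $\Gamma$ be a family of reward functions, each on at most four nodes. If all members of $\Gamma$ are Δ-concave, then $\mathcal{MG}$ with rewards from $\Gamma$ is solvable in polynomial time. Otherwise it is NP-hard in the strong sense.*

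*Remark 16* The running time in Theorem 11 depends polynomially on the bit length of the data. Lemma 1 and Theorem 14 hold for all group sizes, but Lemma 3 and the replacements in Sections 2.4 and 2.5 are specific to four elements. We do not prove that Δ-concave rewards are tractable for groups of five or more nodes.
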